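# A Short Proof of the Corrected Contraction Theorem for Risk-Averse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—The risk-averse learning algorithms of Han, Mazouchi, Nageshrao and Modares rest on one theorem: the log-expected-exponential (LEE) Bellman operators contract a weighted sup-norm whenever the weight satisfies a drift condition in mean. This paper shows that the theorem is false as stated, so it cannot be proved at full strength. Its conclusion is recovered, with the same constant, when the mean is taken under an exponentially tilted transition law. The proof is one application of Jensen's inequality, and a converse shows that the corrected hypothesis is necessary. The same inequality yields exactness of the one-shot program, convergence of value iteration (VI) and policy iteration (PI), and corrected weighted sup-norm and Lyapunov bounds. Explicit counterexamples to the original statements are provided.

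**Index Terms**—Risk-averse optimal control, entropic risk, contraction mapping, Bellman inequality.

## I. Introduction

A controller that performs well on average may be unacceptable if it occasionally incurs a very large cost. Risk-averse optimal control (RAOC) guards against this by replacing the expectation in the Bellman equation with the logarithm of an exponential moment. Han et al. [1] proposed one-shot, VI and PI programs for the resulting equation. Their main theorem [1, Thm. 1], on which their convergence results and error bounds depend, asserts a weighted sup-norm contraction for possibly unbounded costs.

For bounded costs, contraction follows from Blackwell's argument [2], and weighted norms are classical in the risk-neutral case [3]. The closest predecessor of [1, Thm. 1] is due to Bäuerle and Jaśkiewicz [4, Lemma 4], who combine an association inequality with Jensen's inequality for monotone functions of a scalar state. Shen, Stannat and Obermayer [5, Prop. 3.7] treat general risk maps through a drift condition on a dominating coherent map. The tilted Jensen inequality used below is standard. It appears in [6, Sec. 4.1], together with exponential Lyapunov conditions, for the average-cost problem. Christensen [7] uses it to prove uniqueness of recursive utilities, and also gives examples in which an entropic recursion has no solution. The Lyapunov bound, and the idea of shifting an approximant downward until it is feasible, are due to de Farias and Van Roy [8]. A continuous-space version is in [9].

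**Theorem 1 of [1] is false, and this paper therefore does not prove it as stated.** The following results are given instead: 1) a corrected theorem with the same constant, whose proof needs no association inequality, ordered state space or dominating risk map; 2) a converse, which shows that on the full weighted space the corrected theorem covers every system for which the original conclusion is true; 3) short proofs of the corrected convergence results and error bounds; and 4) counterexamples to Theorems 1–3 of [1]. The contribution lies in the exact hypothesis, its consequences for these programs, and the counterexamples. The underlying inequality is not new.

Section II contains the contraction theorem. Section III treats the one-shot program and Section IV the iterative algorithms. The counterexamples are in Section V, and Section VI concludes.

*Notation:* A weight is a Borel function $w:\mathcal X\to(0,\infty)$. We write $\|V\|_w=\sup_x|V(x)|/w(x)$, $\|V\|_{1,c}=\int|V|\,dc$ for a measure $c$, and $V^+=\max\{V,0\}$. Inequalities between functions are pointwise.

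Value functions are real valued and lower semianalytic, meaning that every set $\{V<a\}$ is analytic. This convention serves only to keep infima over controls measurable. The class contains the Borel functions, consists of universally measurable functions, and is preserved by sums, pointwise limits, nondecreasing transformations, Borel substitutions, partial infima and integration against Borel kernels [10, Lemma 7.30, Props. 7.47–7.48]. Its members with $\|V\|_w<\infty$ form a complete metric space $B_w$.

## II. Problem Formulation

Consider the system
$$x_{t+1}=f(x_t,u_t,\varepsilon_t),\tag{1}$$
where the state and input sets $\mathcal X,\mathcal U$ are nonempty Borel subsets of Euclidean spaces, $f$ is Borel, and the noise is i.i.d. The stage cost $g(x,u)=l(x)+u^TRu$ is Borel and nonnegative. Fix a discount factor $\gamma\in(0,1]$ and a risk factor $\alpha>0$. Writing $x'=f(x,u,\varepsilon)$, put
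$$\mathcal HV(x,u)=g(x,u)+\frac1\alpha\ln\mathbb E\big[e^{\alpha\gamma V(x')}\big].\tag{2}$$
The optimal LEE Bellman operator and the operator of a Borel policy $\pi$ are
$$\mathcal TV(x)=\inf_{u\in\mathcal U}\mathcal HV(x,u),\qquad \mathcal T_\pi V(x)=\mathcal HV(x,\pi(x)).\tag{3}$$
Both preserve the pointwise order. Throughout, $V^*$ and $V^\pi$ denote their fixed points.

**Assumption 1.** There are a weight $w\ge1$ and constants $\rho\ge0$ and $\Delta\in(0,1/\gamma)$ such that, for all $(x,u)$,
$$g(x,u)\le\rho w(x),\qquad \mathbb E[w(x')]\le\Delta w(x).\tag{4}$$

In [1], $w$ is also required to be a nondecreasing function of a scalar state. The theorems below do not need this, and the counterexamples satisfy it. The claim of [1, Thm. 1] is that Assumption 1 implies, for every policy $\pi$,
$$\|\mathcal TV-\mathcal TW\|_w\le\gamma\Delta\|V-W\|_w,\qquad \|\mathcal T_\pi V-\mathcal T_\pi W\|_w\le\gamma\Delta\|V-W\|_w.\tag{5}$$

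### A. Contraction of the LEE Bellman operators

**Definition 1.** The expectation tilted by $V$, and the corresponding drift factor of a weight $w$, are
$$\mathbb E^V_{x,u}[h]=\frac{\mathbb E[h(x')e^{\alpha\gamma V(x')}]}{\mathbb E[e^{\alpha\gamma V(x')}]},\qquad \Delta_w(V)=\sup_{x,u}\frac{\mathbb E^V_{x,u}[w]}{w(x)}.\tag{6}$$
If $\mathbb E[e^{\alpha\gamma V(x')}]=\infty$ for some $(x,u)$, set $\Delta_w(V)=\infty$. Let
$$\mathcal D=\{V\in B_w:\Delta_w(V)\le\Delta\}.$$

The drift condition in (4) says only that $0\in\mathcal D$. The correction is to impose the same condition at the functions being compared.

**Lemma 1.** Let $w$ be any weight, $\Delta_w(V)<\infty$ and $d\ge0$. Then
$$V\le W+dw\quad\Longrightarrow\quad\mathcal TV\le\mathcal TW+\gamma\Delta_w(V)\,dw,\tag{7}$$
and the same holds for every $\mathcal T_\pi$.

*Proof.* At each $(x,u)$, the hypothesis and Jensen's inequality give
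$$\mathcal HW-\mathcal HV=\frac1\alpha\ln\mathbb E^V_{x,u}\big[e^{\alpha\gamma(W-V)}\big]\ge\frac1\alpha\ln\mathbb E^V_{x,u}\big[e^{-\alpha\gamma dw}\big]\ge-\gamma d\,\mathbb E^V_{x,u}[w].\tag{8}$$
Hence $\mathcal HV\le\mathcal HW+\gamma\Delta_w(V)\,dw(x)$. Take the infimum over $u$, or set $u=\pi(x)$. $\square$

**Theorem 1 (Contraction property).** Under Assumption 1, the operators $\mathcal T$ and $\mathcal T_\pi$ map $\mathcal D$ into $B_w$, and (5) holds for all $V,W\in\mathcal D$.

*Proof.* Apply Lemma 1 to $(V,W)$ and to $(W,V)$, with $d=\|V-W\|_w$. The case $W=0$ shows that the images lie in $B_w$, since $0\le\mathcal T0\le\mathcal T_\pi0\le\rho w$. The general case is then (5). $\square$

### B. Necessity and verification of the hypothesis

The next result shows that the restriction to $\mathcal D$ cannot be relaxed.

**Theorem 2 (Converse).** Suppose that, for every constant policy $\pi$, the operator $\mathcal T_\pi$ is finite valued and satisfies (5) on a set $\mathcal S\subseteq B_w$.

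1) If $V\in\mathcal S$ and $V-dw\in\mathcal S$ for arbitrarily small $d>0$, then $V\in\mathcal D$.

2) If $sw\in\mathcal S$ for all $s\ge0$, then, for every $(x,u)$,
$$w(x')\le\Delta w(x)\quad\text{almost surely}.\tag{9}$$

*Proof.* See Appendix A. $\square$

Membership in $\mathcal D$ can be checked from the problem data.

**Proposition 1.** Let Assumption 1 hold. In each case below, $\mathcal S$ is closed in $B_w$, is contained in $\mathcal D$, and is mapped into itself by $\mathcal T$ and every $\mathcal T_\pi$.

(a) Condition (9) holds, and $\mathcal S=B_w$.

(b) With $r=\rho/(1-\gamma\Delta)$, there is an $s>0$ such that
$$\ln\mathbb E\big[e^{(\alpha\gamma r+s)w(x')}\big]\le s\Delta w(x)\quad\text{for all }(x,u),\tag{10}$$
and $\mathcal S=\{V\in B_w:0\le V\le rw\}$.

*Proof.* See Appendix B. $\square$

Consequently, **under Assumption 1, the conclusion of [1, Thm. 1] holds on $B_w$ if and only if (9) holds.** This includes bounded costs with $\gamma<1$, where one takes $w\equiv1$ and $\Delta=1$.

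**Remark 1.** Case (b) allows unbounded noise. Suppose that $\ln\mathbb E[e^{\theta w(x')}]\le\theta\Delta_0w(x)$ for all $(x,u)$, with $\theta>0$ and $0<\Delta_0<\Delta$. Then (10) holds with $s=\theta\Delta_0/\Delta$ whenever $\alpha\gamma r\le\theta-s$, and so for all sufficiently small $\alpha$.

**Remark 2.** Part of the original claim survives under its own hypotheses. Let $w$ be nondecreasing on $\mathcal X\subseteq\mathbb R$ and let $V\in B_w$ be *nonincreasing*. Then $V$ is bounded above. Oppositely ordered functions of a random variable have nonpositive covariance, so $\mathbb E^V_{x,u}[w]\le\mathbb E[w(x')]$ and $V\in\mathcal D$. This recovers the estimate of [4], where $-V$ is a nondecreasing utility.

With its signs made consistent, the argument in [1, App. B] requires
$$\mathbb E[e^{\alpha\gamma V(x')}e^{-tw(x')}]\ge\mathbb E[e^{\alpha\gamma V(x')}]\,\mathbb E[e^{-tw(x')}],\qquad t>0.$$
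When the cost $V$ increases with $w$, this inequality goes the other way.

## III. One-Shot Program for the RAOC Problem

In Sections III and IV, Assumption 1 and one case of Proposition 1 are in force. By Theorem 1 and Banach's fixed-point theorem, $\mathcal T$ and $\mathcal T_\pi$ have unique fixed points $V^*$ and $V^\pi$ in $\mathcal S$. Moreover,
$$\|\mathcal T^kV-V^*\|_w\le(\gamma\Delta)^k\|V-V^*\|_w,\qquad V\in\mathcal S,\tag{11}$$
and likewise for $\mathcal T_\pi$ and $V^\pi$.

### A. Exact program

**Problem 1.** Given $\mathcal F\subseteq B_w$ and a measure $c$ with $\|w\|_{1,c}<\infty$, solve
$$\max_{V\in\mathcal F}\int V\,dc\qquad\text{s.t.}\quad V(x)\le\mathcal HV(x,u)\quad\forall(x,u).\tag{12}$$
In case (b), add the linear constraint $V\le rw$.

The constraint in (12) is equivalent to $V\le\mathcal TV$. Convexity of the feasible set is neither claimed nor used.

**Corollary 1.** Every feasible $V$ satisfies $V\le V^*$. If $V^*\in\mathcal F$, then $V^*$ solves Problem 1, uniquely up to $c$-null sets.

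*Proof.* If $V$ is feasible, then $V^+\in\mathcal S$ and $\mathcal TV^+\ge\max\{\mathcal TV,\mathcal T0\}\ge V^+$. Iterating gives $V\le V^+\le\mathcal T^kV^+\to V^*$. The second assertion follows because $V^*$ satisfies the constraints. $\square$

### B. Program with function approximation

Now let $\mathcal F\subseteq B_w$ be a linear space of Borel functions, and let $\hat V^*$ solve Problem 1.

**Theorem 3 (Lyapunov bound).** If $L\in\mathcal F$ is positive and $\Theta:=\gamma\Delta_L(V^*)<1$, then
$$\|V^*-\hat V^*\|_{1,c}\le\frac{2\|L\|_{1,c}}{1-\Theta}\inf_{V\in\mathcal F}\|V^*-V\|_L.\tag{13}$$

*Proof.* Take $V\in\mathcal F$ with $\delta=\|V^*-V\|_L<\infty$. Put $d=2\delta/(1-\Theta)$ and $\overline V=V-(d-\delta)L\in\mathcal F$. Since $d-2\delta=\Theta d$,
$$V^*-dL\le\overline V\le V^*-\Theta dL.$$
The left inequality and Lemma 1, with weight $L$, give $V^*-\Theta dL\le\mathcal T\overline V$. The right inequality then shows that $\overline V\le\mathcal T\overline V$ and $\overline V\le V^*$, so $\overline V$ is feasible. By Corollary 1 and optimality,
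$$\|V^*-\hat V^*\|_{1,c}=\int(V^*-\hat V^*)\,dc\le\int(V^*-\overline V)\,dc\le d\,\|L\|_{1,c}.\qquad\square$$

This is the bound of [1, Thm. 3] with the tilted expectation in place of the ordinary one. Its proof replaces Lemmas 3–6 of [1]. One need not know $V^*$ to use it: the choice $L=w$ gives $\Theta\le\gamma\Delta$, and an almost sure bound $\gamma L(x')\le\Theta_0L(x)$ gives $\Theta\le\Theta_0$.

**Corollary 2 (Weighted sup-norm bound).** Let $w\in\mathcal F$. Suppose either that $\|w\|_{1,c}\le1$, or that $c$ is a probability measure and the objective in (12) is integrated against $dc/w$. Then
$$\int\frac{|V^*-\hat V^*|}{w}\,dc\le\frac{2}{1-\gamma\Delta}\inf_{V\in\mathcal F}\|V^*-V\|_w.\tag{14}$$

*Proof.* Take $L=w$ in Theorem 3. In the first case use $w\ge1$. In the second, apply the theorem to the measure $dc/w$, under which $w$ has integral one. $\square$

Inequality (14) is that of [1, Thm. 2], with the projection onto $\mathcal F$ taken in $\|\cdot\|_w$.

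## IV. VI and PI Algorithms for the RAOC Problem

The VI step maximizes $\int V\,dc$ subject to $V\le\mathcal TV^k$. Its pointwise greatest solution is $V^{k+1}=\mathcal TV^k$, so (11) gives geometric convergence from any $V^0\in\mathcal S$.

The proofs in Section III apply unchanged with $(\mathcal T_\pi,V^\pi)$ in place of $(\mathcal T,V^*)$. This gives exactness of the policy evaluation program and corrected forms of [1, Thms. 5 and 6]. Convergence of PI follows by the textbook comparison with VI [11].

**Proposition 2.** Let the policies $\pi^i$ satisfy $\mathcal T_{\pi^{i+1}}V^{\pi^i}=\mathcal TV^{\pi^i}$. Then
$$\|V^{\pi^{i+1}}-V^*\|_w\le\gamma\Delta\|V^{\pi^i}-V^*\|_w.$$

*Proof.* Write $V=V^{\pi^i}$ and $\pi=\pi^{i+1}$. Then $\mathcal T_\pi V=\mathcal TV\le V$ and $V^*\le\mathcal T_\pi V^*$. Iterating $\mathcal T_\pi$ in both inequalities gives $V^*\le V^\pi\le\mathcal TV$. Now apply (11) with $k=1$. $\square$

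## V. Numerical Counterexamples

Each example satisfies Assumption 1 with a nondecreasing weight, a positive definite $l$, and $R=1$.

**Example 1 (The contraction and both error bounds fail).** Let $\mathcal X=[0,200]$, $\mathcal U=[-20,20]$, $l(x)=\min\{x,201-x\}$, $\gamma=1/4$ and $\alpha=4$. The next state is $100$ with probability $0.01$ and $0$ otherwise. For $w(x)=1+x$ one has $\mathbb E[w(x')]=2$, so (4) holds with $\rho=400$ and $\Delta=2$. Thus $\gamma\Delta=1/2$. Put
$$\kappa=\tfrac14\ln\big(0.99+0.01e^{100}\big)\in(23,25).$$
For $V(x)=200+x$ and $W\equiv200$, one finds $\mathcal TV=l+50+\kappa$ and $\mathcal TW=l+50$. Therefore
$$\|V-W\|_w<1,\qquad\|\mathcal TV-\mathcal TW\|_w=\kappa>23.$$
Here $\mathcal T_\pi=\mathcal T+\pi^2$, so both inequalities in (5) fail.

Restricting (5) to value functions of policies does not help. The functions $V-\mathcal TV$ and $W-\mathcal TW$ take values in $[0,400]$. Hence $V$ and $W$ solve the Bellman equations of the continuous policies $\sqrt{V-\mathcal TV}$ and $\sqrt{W-\mathcal TW}$.

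For the error bounds, which have content beyond exactness only when $V^*\notin\mathcal F$, let $\mathcal F$ be the affine functions. Let $c$ be the probability measure with density proportional to $e^{-x}$. Then $\int w\,dc\le2$, and so $\int w^{-1}dc\ge1/2$. The unique bounded fixed point is $V^*=l+4\kappa/3$, whence
$$\inf_{V\in\mathcal F}\|V^*-V\|_w\le\|l\|_w\le1.$$

An affine $\hat V\le\mathcal T\hat V$ attains its maximum $m$ at an endpoint, where $l\le1$. Thus $m\le1+m/4$, so $m\le4/3$ and $V^*-\hat V>29$ everywhere. A maximizer of (12) exists, because the feasible set is nonempty and closed in the plane $\mathcal F$, and the objective on it equals $4/3-\|4/3-\hat V\|_{1,c}$.

The left side of (13) therefore exceeds $29$, while [1, Thm. 3] with Lyapunov function $w$ bounds it by $8$. The left side of (14) exceeds $14$, while [1, Thm. 2] bounds it by $4$.

**Example 2 (No fixed point, for any $\alpha>0$).** Let $\mathcal X=[0,\infty)$, $\mathcal U=[-1,1]$, $l(x)=x$ and $\gamma=1/2$. The next state is $0$ or $2x$ with equal probabilities. Then (4) holds with $w(x)=1+x$ and $\rho=\Delta=1$. Keeping only the outcome $2x$ in (2) gives
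$$\mathcal TV(x)\ge x+\tfrac12V(2x)-b,\qquad b=\frac{\ln2}{\alpha}.$$
If $V(x)\ge sx-a$ for all $x$, with $s\in\mathbb R$ and $a\ge2b$, it follows that $\mathcal TV(x)\ge(s+1)x-a$. Every $V\in B_w$ has such a lower bound, so $\mathcal T^kV(x)\to\infty$ for all $x>0$.

Thus $\mathcal T$ has no fixed point in $B_w$, and no complete metric on $B_w$ makes it a contraction. Moreover, every function $sx-2b$ satisfies the constraint in (12), so the exact program is unbounded whenever $\int x\,dc>0$.

**Example 3 (The normalization in Corollary 2 matters).** Let $\mathcal X=\{0,1,2\}$, $\mathcal U=\{0\}$, $x'=x$, $\gamma=1/2$, $w=(1,100,100)$ and $2l=(0,101,1)$. Then (9) holds with $\Delta=1$, and the constraint in (12) reads $V\le V^*=2l$. Let $c$ be the uniform probability measure and
$$\mathcal F=\{V:V(0)=0.51\,V(2)-0.5\,V(1)\},$$
which contains $w$. The objective $\int V\,dc$ is proportional to $0.5\,V(1)+1.51\,V(2)$, so $\hat V^*=(-49.99,101,1)$. The left side of (14) exceeds $16$, while the right side is at most $4\|V^*\|_w=4.04$. With the objective unchanged, it is therefore not enough that $c$ be a probability measure, even without noise.

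## VI. Conclusion

A drift condition in mean does not make the LEE Bellman operators contractive, and does not even ensure a fixed point. The same condition under the tilted law gives the claimed constant by one use of Jensen's inequality. On the whole weighted space this condition is necessary and is equivalent to almost sure drift. For small risk factors, an exponential drift condition suffices on an invariant order interval. The convergence results and corrected error bounds follow in both cases. The stochastic stability claim and the sampled algorithms of [1] were not examined.

## Appendix A: Proof of Theorem 2

Fix $(x,u)$ and take the constant policy $\pi\equiv u$.

1) Put $W=V-dw$ and $t=\alpha\gamma d$. By (5) and the identity in (8),
$$\mathbb E^V_{x,u}[e^{-tw}]\ge e^{-t\Delta w(x)}\ge1-t\Delta w(x).$$
Hence $\mathbb E^V_{x,u}[(1-e^{-tw})/t]\le\Delta w(x)$. The integrand is nonnegative and tends to $w$ as $t\downarrow0$. Fatou's lemma gives $\mathbb E^V_{x,u}[w]\le\Delta w(x)$.

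2) Put $V=sw$, $W=0$ and $t=\alpha\gamma s$. Then (5) gives $\mathbb E[e^{t(w(x')-\Delta w(x))}]\le1$ for every $t>0$. If $w(x')>\Delta w(x)$ with positive probability, the left side tends to infinity as $t\to\infty$, a contradiction. $\square$

## Appendix B: Proof of Proposition 1

Both sets are clearly closed.

(a) For $V\in B_w$, condition (9) makes $V(x')$ essentially bounded, so the tilted law exists. It has the same null sets as the original law, whence $\mathbb E^V_{x,u}[w]\le\Delta w(x)$. Thus $\mathcal D=B_w$, and invariance is part of Theorem 1.

(b) For $0\le V\le rw$, the normalizer $\mathbb E[e^{\alpha\gamma V(x')}]$ is at least one, and it is finite by (10). Jensen's inequality gives
$$s\,\mathbb E^V_{x,u}[w]\le\ln\mathbb E^V_{x,u}[e^{sw}]\le\ln\mathbb E\big[e^{(\alpha\gamma r+s)w(x')}\big]\le s\Delta w(x).$$
So $V\in\mathcal D$. Lemma 1 with $W=0$ and $d=r$ now yields
$$0\le\mathcal TV\le\mathcal T_\pi V\le(\rho+\gamma\Delta r)w=rw.\qquad\square$$

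## References

Result numbers refer to the arXiv versions where these are listed.

[1] Y. Han, M. Mazouchi, S. Nageshrao, and H. Modares, "A convex programming approach to data-driven risk-averse reinforcement learning," arXiv:2103.14606, 2021.

[2] D. Blackwell, "Discounted dynamic programming," *Ann. Math. Statist.*, vol. 36, pp. 226–235, 1965.

[3] J. Wessels, "Markov programming by successive approximations with respect to weighted supremum norms," *J. Math. Anal. Appl.*, vol. 58, pp. 326–335, 1977.

[4] N. Bäuerle and A. Jaśkiewicz, "Stochastic optimal growth model with risk sensitive preferences," *J. Econ. Theory*, vol. 173, pp. 181–200, 2018; arXiv:1509.05638.

[5] Y. Shen, W. Stannat, and K. Obermayer, "Risk-sensitive Markov control processes," *SIAM J. Control Optim.*, vol. 51, pp. 3652–3672, 2013; arXiv:1110.6317.

[6] Y. Shen, K. Obermayer, and W. Stannat, "On average risk-sensitive Markov control processes," arXiv:1403.3321.

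[7] T. M. Christensen, "Existence and uniqueness of recursive utilities without boundedness," arXiv:2008.00963.

[8] D. P. de Farias and B. Van Roy, "The linear programming approach to approximate dynamic programming," *Oper. Res.*, vol. 51, pp. 850–865, 2003.

[9] P. N. Beuchat, A. Georghiou, and J. Lygeros, "Performance guarantees for model-based approximate dynamic programming in continuous spaces," arXiv:1602.07273.

[10] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.

[11] D. P. Bertsekas, *Abstract Dynamic Programming*, 2nd ed. Athena Scientific, 2018.
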